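\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\appsection}[1]{\refstepcounter{section}\section*{Appendix \Alph{section}: #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mcp}{\mathcal{P}}
\newcommand{\resp}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\hr}{hr}

\title{Superpolynomial Separation Power of Rotation Sheaves\\ at a Uniform Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The expressive power of sheaf neural networks is commonly measured by the number of node classes that sheaf diffusion can linearly separate. We study this number for restriction maps in $SO(d)$ when the separation must have a margin, on every connected graph and for every initial condition with a nonzero limit. At a fixed margin, constructions from quaternions and Clifford algebras give only polynomially many classes in $d$. We show that far more are possible when $d$ is a sufficiently large multiple of four. For every $\varepsilon>0$, rotation sheaves separate $\exp(d^{1-\varepsilon})$ classes with margin $(\log d)^{-a(\varepsilon)}$. This is nearly optimal, since that margin allows at most $\exp(O_\varepsilon(d\log\log d))$ classes. For every $m$, they also separate $\exp((\log d)^m)$ classes with a positive margin depending only on $m$. Both results come from new families of rotations whose pairwise differences are all well conditioned. They are existence results: as in earlier separation theorems, the sheaf is chosen with knowledge of the labels.

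\vspace{1em}
\noindent\textbf{Keywords:} Cellular sheaf, sheaf diffusion, linear separation, Cayley transform, Hurwitz--Radon number.

\section{Introduction}
Graph neural networks repeatedly average the feature of a node with those of its neighbors, and after many layers the classes can become hard to tell apart. Sheaf neural networks \cite{HG} apply a linear map along each edge before averaging. Rotations are a common choice for these maps, so it is natural to ask how many classes can be kept apart by rotations of a given dimension $d$.

Bodnar et al.\ \cite{Bodnar} formalized this question as the \emph{linear separation power} of sheaf diffusion, and used quaternions to separate eight classes when $d=4$. In their work on Bayesian sheaf neural networks, Gillespie et al.\ \cite{BSNN} took direct sums of that construction to separate $7\lfloor d/4\rfloor$ classes. This notion of separation permits exceptional initial conditions and arbitrarily small gaps between classes. It therefore says little about robustness, which is the concern that motivates \cite{BSNN}. In fact, if no gap is prescribed, then $d=4$ suffices for any number of classes (Remark \ref{rem:margin}).

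In this paper, we prescribe a margin that must hold for all initial conditions with a nonzero limit. The question then becomes a packing problem: find many $R_1,\dots,R_C\in SO(d)$ such that the vectors $R_1x,\dots,R_Cx$ are far apart for \emph{every} unit vector $x$. Independent random rotations do this for most $x$, but not for all. The classical way to handle all $x$ is to work inside a linear space whose nonzero elements are invertible. Such a space has dimension $O(\log d)$ for topological reasons, so at a fixed margin it yields polynomially many classes. We show that finite families of rotations are not subject to this limit.

\textbf{The paper makes three contributions.} In the first two, $d$ is a sufficiently large multiple of four.
\begin{enumerate}
\item We prove that \textbf{nearly exponentially many classes} can be separated: $\exp(d^{1-\varepsilon})$ classes with margin $(\log d)^{-a(\varepsilon)}$, for every $\varepsilon>0$. The exponent of $d$ cannot exceed $1$ (Theorem \ref{thm:main}).
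\item We prove that \textbf{superpolynomially many classes can be separated with a constant margin}: $\exp((\log d)^m)$ classes with a small margin $\gamma_m>0$, for every $m$ (Theorem \ref{thm:const}).
\item We give a method that turns short \textbf{reversible programs for comparing two strings} into families of matrices with well-conditioned differences.
\end{enumerate}

\subsection{Related Work}
The closest results on sheaves are those of \cite{Bodnar,BSNN} described above. More recent theory treats over-smoothing through an index criterion \cite{Dong} and class separation at nonlinear equilibria \cite{Bourgerie}.

Families of matrices with invertible differences are studied in wireless communication as fully diverse space-time codes, and the smallest singular value of a difference is a design criterion in \cite{TV}. Orthogonal designs \cite{TJC} control this value but are limited by the theorem of Adams \cite{Adams,ALP}. Combining Clifford matrices with almost orthogonal vectors gives polynomially large families, an idea also used in \cite{CRSV}. Codes from division algebras \cite{SRS} are much larger, but their determinant bounds guarantee only a singular value exponentially small in $d$. The graphs of our rotations are half-dimensional subspaces of $\R^{2d}$ with all principal angles bounded below. Random subspaces of smaller dimension are analyzed in \cite{CTX}, and optimal half-dimensional packings of Hurwitz--Radon size in \cite{FGI}. We know of no earlier superpolynomial family at a fixed separation.

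Several of our tools are borrowed. Passing to rotations by the Cayley transform follows \cite{HH}. Encoding a matrix product in a larger matrix with linear entries is a standard device, found for example in \cite{Valiant}. The proof of Lemma \ref{lem:lift} begins with the usual argument for the restricted isometry property \cite{BDDW}. The program behind Theorem \ref{thm:const} is the bounded-round protocol for the greater-than function \cite{MNSW}, run on uninitialized registers by the technique of \cite{BC,BCKLS}.

\subsection{Overview}
Section \ref{sec:prelim} recalls sheaf diffusion, the Cayley transform and Schur complements. Section \ref{sec:main} defines the margin, states the two theorems, and presents the steps of the construction. Section \ref{sec:concl} lists open questions. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
All matrix norms and distances are taken in the operator norm, $\sigma_{\min}$ is the smallest singular value, and $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

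\subsection{Sheaf Diffusion}
Let $G$ be a finite connected graph with at least one edge. A \emph{rotation sheaf} $\mcf$ with stalk dimension $d$ assigns a matrix $\mcf_{u\trianglelefteq e}\in SO(d)$ to each node $u$ and incident edge $e$. Its normalized Laplacian $\Delta_\mcf$ is the symmetric operator on node features $X=(X_u)$, $X_u\in\R^d$, given by
\[
X^\T\Delta_\mcf X=\sum_{e=\{u,v\}}\Big\|\frac{\mcf_{u\trianglelefteq e}X_u}{\sqrt{\deg u}}-\frac{\mcf_{v\trianglelefteq e}X_v}{\sqrt{\deg v}}\Big\|^2 .
\]
The diffusion $\frac{d}{dt}X=-\Delta_\mcf X$ converges to the orthogonal projection of $X(0)$ onto $\ker\Delta_\mcf$. Since $G$ is connected, a nonzero element of this kernel is nonzero at every node.

\subsection{Cayley Transform}
For a skew-symmetric matrix $H$, the Cayley transform $\Cay(H)=2(I-H)^{-1}-I$ is a rotation.

\begin{definition}
Let $N(d,\delta)$ be the largest $C$ for which there are $R_1,\dots,R_C\in SO(d)$ with $\sigma_{\min}(R_i-R_j)\ge\delta$ for all $i\ne j$.
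\end{definition}

\begin{lemma}\label{lem:cayley}
If $A_1,\dots,A_C\in\R^{n\times n}$ have norm at most $1$ and $\sigma_{\min}(A_i-A_j)\ge\delta$ for $i\ne j$, then $N(2n,\delta)\ge C$.
\end{lemma}
\begin{proof}
Put $H_i=\left(\begin{smallmatrix}0&-A_i^\T\\ A_i&0\end{smallmatrix}\right)$. Then $\|I-H_i\|\le\sqrt2$ and
\[
\Cay(H_i)-\Cay(H_j)=2(I-H_i)^{-1}(H_i-H_j)(I-H_j)^{-1}.\qedhere
\]
\end{proof}

\subsection{Schur Complements}
\begin{definition}
A \emph{system} is a real square matrix $S$ whose indices are divided into \emph{ports} and \emph{interior} indices. An interior index is \emph{idle} if its row and column vanish, and \emph{active} otherwise. Let the subscripts $\mathrm p$ and $\mathrm a$ select the ports and the active indices. For $K\ge2$, the system is \emph{$K$-regular} if $\|S\|\le K$ and $S_{\mathrm{aa}}$ is invertible with $\|S_{\mathrm{aa}}^{-1}\|\le K$. Its \emph{response} is
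\[
\resp(S)=S_{\mathrm{pp}}-S_{\mathrm{pa}}S_{\mathrm{aa}}^{-1}S_{\mathrm{ap}} .
\]
\end{definition}
The block $S_{\mathrm{aa}}$ may be empty, so the zero system is regular with response zero. Responses respect direct sums. Deleting ports deletes the corresponding rows and columns of the response.

\begin{lemma}\label{lem:schur}
Let $S$ be $K$-regular.
\begin{enumerate}
\item[(a)] Let $F$ and $F'^\T$ have the same shape and norm at most $K_1$, where $K_1\ge1$. Then $(F\oplus I)S(F'\oplus I)$, with $I$ acting on the interior, is $KK_1^2$-regular with response $F\resp(S)F'$.
\item[(b)] Suppose that declaring some ports to be interior makes $\resp(S)$ a $K$-regular system without idle indices. The same declaration makes $S$ a $K^{O(1)}$-regular system with response $\resp(\resp(S))$ and no new idle indices.
\item[(c)] If $S$ has no idle indices and $\|S'-S\|\le\xi\le1/(2K)$, then $S'$ is $2K$-regular without idle indices, and $\|\resp(S')-\resp(S)\|\le K^{O(1)}\xi$.
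\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. In (b), block elimination bounds the inverse of the enlarged active block by $K(1+K^2)^2$. Eliminating two blocks in succession gives the same Schur complement as eliminating them together. In (c), the Neumann series gives $\|S_{\mathrm{aa}}'^{-1}\|\le2K$ and $\|S_{\mathrm{aa}}'^{-1}-S_{\mathrm{aa}}^{-1}\|\le2K^2\xi$.
\end{proof}

\section{Separation with a Uniform Margin}\label{sec:main}

\subsection{Problem Statement}
\begin{definition}\label{def:margin}
A rotation sheaf $\mcf$ on a labeled graph \emph{separates with margin $\gamma>0$} if $\ker\Delta_\mcf\neq0$ and the following holds. For every nonzero $X\in\ker\Delta_\mcf$ and every label $i$, there is a unit vector $h$ such that
\[
\langle h,X_u\rangle\ge\gamma\|X_u\|\ \text{ if $u$ has label $i$},\qquad \langle h,X_u\rangle\le-\gamma\|X_u\|\ \text{ otherwise}.
\]
The \emph{capacity} $\capa(d,\gamma)$ is the largest $C$ such that every connected graph with $C$ classes carries such a sheaf with stalk dimension $d$.
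\end{definition}
Almost every initial condition has a nonzero limit, so this strengthens the linear separation power of \cite{Bodnar,BSNN}. The margin guarantees that the classification survives any relative error smaller than $\gamma$ in each limiting feature.

\begin{proposition}\label{prop:sheaf}
For all $d$ and all $\gamma>0$ and $\delta\in(0,2]$,
\[
\capa(2d,\delta^2/8)\ge N(d,\delta)\qquad\text{and}\qquad \capa(d,\gamma)\le N(d,2\gamma)\le(1+1/\gamma)^d .
\]
\end{proposition}
The proof is in Appendix \ref{app:sheaf}.

\begin{remark}\label{rem:margin}
Equally spaced planar rotations give $N(2,2\sin(\pi/C))\ge C$. Hence $d=4$ separates $C$ classes with a margin of order $C^{-2}$. The direct sums of \cite{BSNN} have no margin in the sense of Definition \ref{def:margin} once $d\ge8$, because a limit supported in one summand does not distinguish the classes assigned to the other summands.
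\end{remark}

\begin{remark}\label{rem:hr}
Suppose that the $R_i$ lie in a linear space of $d\times d$ matrices whose nonzero elements are invertible, as they do in quaternionic and Clifford constructions. By \cite{Adams,ALP}, its dimension is at most the Hurwitz--Radon number $\hr(d)\le2\log_2d+2$. Comparing volumes gives $C\le(1+2/\delta)^{\hr(d)}$. This is polynomial in $d$ for fixed $\delta$, and is $d^{O_a(\log\log d)}$ for $\delta=(\log d)^{-a}$.
\end{remark}

\subsection{Capacity of Rotation Sheaves}
\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is $a>0$ such that, for all sufficiently large $d$ divisible by four,
\[
\exp(d^{1-\varepsilon})\le\capa\big(d,(\log d)^{-a}\big)\le\exp\big(O_a(d\log\log d)\big).
\]
The same bounds hold for $N(d,(\log d)^{-a})$ for all sufficiently large even $d$.
\end{theorem}
In particular, $\log\capa(d,d^{-s})=d^{1+o(1)}$ along multiples of four, for every fixed $s>0$.

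\begin{theorem}\label{thm:const}
For every $m\ge1$ there is $\gamma_m>0$ such that $\capa(d,\gamma_m)\ge\exp((\log d)^m)$ for all sufficiently large $d$ divisible by four. The same bound holds for $N(d,\gamma_m)$ for all sufficiently large even $d$.
\end{theorem}
The theorems are proved in Appendices \ref{app:main} and \ref{app:const}.

\subsection{Construction of the Rotations}\label{sec:constr}
We need matrices $A(x)$ whose differences are well conditioned. A diagonal matrix of hash values of $x$ almost works, but $A(x)-A(x')$ vanishes on the few coordinates where the hashes collide. We will give those coordinates a nonzero effective value through a Schur complement. This value changes sign when $x$ and $x'$ are exchanged. The rest of the matrix must therefore single out one of the two inputs, and must do so consistently across the hash functions.

The first lemma lets a difference of matrices run a program. The program branches on whether certain variables vanish, and it is driven by a scalar $t$ whose sign does not matter.

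\begin{lemma}\label{lem:lin}
Fix $L\times L$ matrices $B_j,B_j'$ of norm at most $2$ for $j\in[T]$, a set $\mcp\subseteq[L]$, an integer $U\ge1$, and $\epsilon\in(0,1/2]$. There are matrices $F,F'$ of norm $(TU/\epsilon)^{O(1)}$ such that
\begin{equation}\label{eq:factor}
S=F\,\diag\big(tI_{(4T+1)L},\,Z_0,\,Z_1,Z_1,\dots,Z_T,Z_T\big)\,F'
\end{equation}
is a system with ports $\mcp$, with $4TL$ interior indices, and with the following properties. Let $t$ be an integer with $|t|\le U$, and let the $Z_j$ be $L\times L$ diagonal matrices with entries in $\{0,\pm1\}$. Suppose that each $W_j=B_j+B_j'P_j$ is orthogonal, where $P_j$ is the orthogonal projection onto $\ker Z_j$. Put $W=W_T\cdots W_1$. Then:
\begin{enumerate}
\item[(a)] $S$ is $(TU/\epsilon)^{O(1)}$-regular.
\item[(b)] If $t=0$, then $\resp(S)=0$.
\item[(c)] If $t\ne0$, then $S$ has no idle indices, and $\resp(S)$ is within $\epsilon$ of the $\mcp\times\mcp$ block of $W^\T Z_0W$.
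\end{enumerate}
\end{lemma}

We will take the direct sum of $M$ such systems, one for each hash function. The few summands with $t=0$ leave idle indices. The second lemma removes them by one fixed congruence, chosen without knowing where they are. We write $\bar\theta$ for the mean of the entries of a vector $\theta$.

\begin{lemma}\label{lem:lift}
There is an absolute constant $c>0$ with the following property. Let $K\ge2$ and $\epsilon,\alpha\in(0,1/100]$. Let $w,M,\rho,\mu$ be positive integers with $\mu\le\alpha M$, and let $\Theta\subset[-1,1]^M$ be a finite nonempty set with
\begin{equation}\label{eq:entropy}
\log|\Theta|+\alpha M\log(\rho/\alpha)\le c\,\epsilon^2M .
\end{equation}
Fix the ports $[w]\times[M]$ and a set of interior indices. Give each interior index a \emph{tag} in $[w]$, using no tag more than $\rho M$ times. Call a $K$-regular system $S$ on these indices \emph{good} if
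\begin{enumerate}
\item[(i)] $\resp(S)$ is within $\epsilon$ of $\bigoplus_{v\in[w]}\diag(\theta_v)$ for some $\theta_v\in\Theta$, and
\item[(ii)] for each tag $v$ in use, $|\bar\theta_v|\ge1/5$ and at most $\alpha M$ idle indices have tag $v$.
\end{enumerate}
Then there are $K'=(K\rho/(\alpha\epsilon))^{O(1)}$ and a matrix $Y$ with $\|Y\|\le K'$ such that, for every good $S$, the matrix $Y^\T SY$ is a $K'$-regular system with ports $[w]\times[\mu]$ and the same interior. It has no idle indices, and its response is within $5\epsilon$ of $\diag(\bar\theta_1,\dots,\bar\theta_w)\otimes I_\mu$.
\end{lemma}

The third lemma produces rotations in every large even dimension.

\begin{lemma}\label{lem:finish}
Let $A_1,\dots,A_C$ be systems on the same indices, with $P$ ports and between $1$ and $\kappa P$ interior indices, where $\kappa$ is an integer. Suppose that each $A_i-A_j$ with $i\ne j$ is $K$-regular without idle indices, and that its response is within $1/10$ of a diagonal matrix whose diagonal entries have modulus at least $1/5$. Then $N(d,K^{-O(1)})\ge C$ for all even $d\ge2\kappa^2P$.
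\end{lemma}

These lemmas are proved in Appendix \ref{app:lemmas}. Together with a suitable program, they give Theorem \ref{thm:const}. Theorem \ref{thm:main} needs one more idea, because the program states and the hash functions each cost a factor of about $\log C$ in the dimension. We avoid paying twice by a recursion, in which the variables of a program are themselves responses of systems built for shorter inputs.

Fix $k\ge1$, an even $b\ge2$, and a prime $p\ge2kb$ larger than a suitable absolute constant. Put $q=p^k$.

\begin{definition}
A \emph{comparator} over a finite set $\Sigma$ with parameters $(w,\kappa,K,\epsilon)$, where $\kappa$ is an integer, is a family of systems $A(x,y)$, $x,y\in\Sigma$, on common indices, with $wq$ ports and at most $\kappa wq$ interior indices. We require that, whenever $(x,y)\ne(x',y')$, the system $A(x,y)-A(x',y')$ is $K$-regular without idle indices and has response within $\epsilon$ of $\Xi(x,x')\otimes I_q$. Here $\Xi(x,x')$ is a $w\times w$ diagonal matrix, equal to zero if $x=x'$ and with diagonal entries $\pm1$ otherwise.
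\end{definition}
The second input keeps the interior active even when the response is meant to vanish.

\begin{proposition}\label{prop:step}
There is an absolute integer constant $g$ with the following property. Let $0<\epsilon\le1/p$, and let $\Sigma$ be a finite vector space over $\F_p$. Suppose that $\Sigma$ has a comparator with parameters $(w,\kappa,K,\epsilon^g)$ and that $|\Sigma|\ge(\kappa/\epsilon)^g$. Then $\Sigma^{b^k/2}$ has a comparator with parameters $(w',\kappa',K',\epsilon)$, where
\[
w'\le wq,\qquad \kappa'\le(\kappa/\epsilon)^g,\qquad K'\le(K\kappa/\epsilon)^g .
\]
\end{proposition}
The proof is in Appendix \ref{app:main}. One step multiplies the input length by $b^k/2$ and the dimension by about $p^k$, and these factors are close on a logarithmic scale when $b$ is a large power of $k$.

\section{Conclusion and Future Directions}\label{sec:concl}
For large stalk dimensions divisible by four, rotation sheaves separate $\exp(d^{1-\varepsilon})$ classes with an inverse polylogarithmic margin, and superpolynomially many classes with a small constant margin. The Hurwitz--Radon number limits the linear constructions, but not the capacity.

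We have not determined the capacity at a constant margin. Theorem \ref{thm:const} gives a quasi-polynomial lower bound, while the upper bound remains exponential. Our constants are also large, and our matrices involve probabilistic choices. It would be useful to find explicit families that improve on Clifford matrices in moderate dimensions, and to understand whether training can find sheaves with a uniform margin.

\appendix
\appsection{Proof of Proposition \ref{prop:sheaf}}\label{app:sheaf}
Let $R_1,\dots,R_C\in SO(d)$ satisfy $\sigma_{\min}(R_i-R_j)\ge\delta$. Put
\[
J_i=\begin{pmatrix}0&-R_i^\T\\R_i&0\end{pmatrix},\qquad Q_i=\frac{I+J_i}{\sqrt2}=\exp\big(\tfrac\pi4J_i\big)\in SO(2d).
\]
Given a labeling $\ell$, set $\mcf_{u\trianglelefteq e}=Q_{\ell(u)}^\T$. Then $\ker\Delta_\mcf$ consists of the features $X_u=\sqrt{\deg u}\,Q_{\ell(u)}x$ with $x\in\R^{2d}$. Take $\|x\|=1$. We have $\langle x,J_jx\rangle=0$ for all $j$, and $\langle J_ix,J_jx\rangle\le1-\delta^2/2$ for $j\ne i$. The vector $h=J_ix-(1-\delta^2/4)x$ therefore satisfies
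\[
\langle h,Q_ix\rangle=\frac{\delta^2}{4\sqrt2},\qquad \langle h,Q_jx\rangle\le-\frac{\delta^2}{4\sqrt2}\quad(j\ne i).
\]
Since $\|h\|\le\sqrt2$, normalizing $h$ gives margin $\delta^2/8$.

For the upper bound, consider a path with one node in each class. For any rotation sheaf on it, transport along the path gives rotations $R_i$ such that the kernel consists of the features $X_i=\sqrt{\deg i}\,R_ix$ with $x\in\R^d$. Margin $\gamma$ forces $\|R_ix-R_jx\|\ge2\gamma$ for all unit vectors $x$ and all $i\ne j$. Finally, for any family with this property and a fixed unit vector $x$, the open balls of radius $\gamma$ about the points $R_ix$ are disjoint and lie in a ball of radius $1+\gamma$. Hence $C\le(1+1/\gamma)^d$.\qed

\appsection{Proofs of Lemmas \ref{lem:lin}--\ref{lem:finish}}\label{app:lemmas}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:lin}}]
Put $\lambda=40TU/\epsilon$. Given $v_0\in\R^{\mcp}\subseteq\R^L$, consider the equations
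\begin{equation}\label{eq:chain}
(tI+\lambda Z_j)v_j'=t\,v_{j-1},\qquad t\,v_j=t\,(B_jv_{j-1}+B_j'v_j')\qquad(j\in[T])
\end{equation}
in the unknown $v=(v_1',v_1,\dots,v_T',v_T)\in\R^{2TL}$. Write them as $\Gamma v=tEv_0$, where
\[
\Gamma=t\Gamma_0+\lambda\diag(Z_1,0,\dots,Z_T,0)
\]
and $\Gamma_0,E$ are fixed matrices of norm $O(1)$. With $\hat Z=\diag(0,\dots,0,Z_0)$, define
\[
S=\begin{pmatrix}0&0&-tE^\T\\0&\hat Z&\Gamma^\T\\-tE&\Gamma&0\end{pmatrix},
\]
whose first block is indexed by the ports. Thus $S=tS_0+S_1$, where $S_0$ is fixed and has norm $O(1)$. The symmetric matrix $S_1$ has at most one nonzero entry in each row. It contains each diagonal entry of $Z_0$ once and each diagonal entry of $\lambda Z_j$, $j\ge1$, twice. Since $S$ has size at most $(4T+1)L$, this gives Eq.\eqref{eq:factor}, with $\|F\|$, $\|F'\|$ and $\|S\|$ all $O(\lambda)$.

If $t=0$, then $S=S_1$. Its port rows and columns vanish, and its nonzero entries have modulus at least $1$. So it is regular with response zero.

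Let $t\ne0$. The solution of Eq.\eqref{eq:chain} satisfies $v_j=\widetilde W_jv_{j-1}$, where
\[
\widetilde W_j=B_j+B_j'\,t(tI+\lambda Z_j)^{-1},\qquad \|\widetilde W_j-W_j\|\le\frac{2U}{\lambda-U}\le\frac{\epsilon}{10T}.
\]
Hence all products of consecutive $\widetilde W_j$ have norm at most $2$, and $\widetilde W=\widetilde W_T\cdots\widetilde W_1$ is within $\epsilon/9$ of $W$. Forward substitution shows that each $L\times L$ block of $\Gamma^{-1}$ has norm $O(1)$, so $\|\Gamma^{-1}\|=O(T)$. The interior block of $S$ has inverse
\[
\begin{pmatrix}0&\Gamma^{-1}\\ \Gamma^{-\T}&-\Gamma^{-\T}\hat Z\Gamma^{-1}\end{pmatrix},
\]
of norm $O(T^2)$. Consequently $\resp(S)=(t\Gamma^{-1}E)^\T\hat Z(t\Gamma^{-1}E)$. This is the $\mcp\times\mcp$ block of $\widetilde W^\T Z_0\widetilde W$, which is within $\epsilon$ of $W^\T Z_0W$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lift}}]
Let $V$ be an $M\times(\mu+\rho M)$ matrix with independent $\mathcal N(0,1/M)$ entries. For a unit vector $\phi$ and $\theta\in[-1,1]^M$, the variable $\phi^\T V^\T\diag(\theta)V\phi$ is an average of independent $\chi^2_1$ variables with weights $\theta_1,\dots,\theta_M$. By Bernstein's inequality, it differs from $\bar\theta$ by more than $\epsilon/2$ with probability at most $2e^{-c'\epsilon^2M}$, for an absolute $c'>0$. The unit sphere of $\R^s$ has a $1/4$-net of size at most $9^s$, and the norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on such a net \cite[Sections 2.8, 4.2, 4.4]{Vershynin}. There are $\exp(O(\alpha M\log(\rho/\alpha)))$ sets $\mathcal J$ of at most $2\alpha M$ columns. By Eq.\eqref{eq:entropy} and a union bound, if $c$ is small we can fix $V$ with
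\begin{equation}\label{eq:rip}
\|V_{\mathcal J}^\T\diag(\theta)V_{\mathcal J}-\bar\theta I\|\le\epsilon
\end{equation}
for all such $\mathcal J$ and all $\theta\in\Theta\cup\{(1,\dots,1)\}$. In particular $\|V_{\mathcal J}\|^2\le1+\epsilon$, and so $\|V\|^2=O(\rho/\alpha)$.

Define a matrix $\mathbf V$ with rows indexed by $[w]\times[M]$ and columns indexed by the new ports and the interior. The column of the new port $(v,i)$ is $e_v\otimes Ve_i$. The column of the $i$th interior index with tag $v$ is $e_v\otimes Ve_{\mu+i}$. For a port vector $\phi$ and an interior vector $\psi$, put
\[
Y(\phi,\psi)=\big(\mathbf V(\phi,\psi),\ \lambda\psi\big),
\]
where $\lambda\ge1$ is chosen below.

Let $S$ be good, and let $\mathbf V_0$ consist of the columns of $\mathbf V$ that belong to new ports or to idle indices of $S$. Consider
\[
S_0=\begin{pmatrix}\mathbf V_0^\T S_{\mathrm{pp}}\mathbf V_0&\mathbf V_0^\T S_{\mathrm{pa}}\\ S_{\mathrm{ap}}\mathbf V_0&S_{\mathrm{aa}}\end{pmatrix}.
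\]
With its first block as ports, this is $2K$-regular with response $\mathbf V_0^\T\resp(S)\mathbf V_0$. For each $v$, the matrix $\mathbf V_0$ uses at most $2\alpha M$ columns of $V$. By (i) and Eq.\eqref{eq:rip}, the response is therefore within $3\epsilon$ of the diagonal matrix with entry $\bar\theta_v$ at each index belonging to $v$.

By (ii), the block of this response on the formerly idle indices has an inverse of norm at most $6$. Declare those indices interior again. By Lemma \ref{lem:schur}(b), $S_0$ becomes $K^{O(1)}$-regular without idle indices, with response within $3\epsilon+6(3\epsilon)^2\le4\epsilon$ of $\diag(\bar\theta_1,\dots,\bar\theta_w)\otimes I_\mu$.

Finally, let $\Lambda$ be diagonal, with entries $1/\lambda$ on the active indices of $S$ and $1$ elsewhere. Since the idle rows and columns of $S$ vanish,
\[
\|\Lambda Y^\T SY\Lambda-S_0\|=O(K\|V\|^2/\lambda).
\]
Take $\lambda$ to be a sufficiently large absolute power of $K\rho/(\alpha\epsilon)$. By Lemma \ref{lem:schur}(c), $\Lambda Y^\T SY\Lambda$ is $K^{O(1)}$-regular without idle indices, and its response is within $\epsilon$ of that of $S_0$. Removing $\Lambda$ only rescales interior indices. It leaves the response unchanged and costs a factor of at most $\lambda^2$ in regularity.
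\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:finish}}]
Let $n_0$ be the number of interior indices. Delete any fixed set of ports from all the $A_i$. The response of each difference still has an inverse of norm at most $10$, so by block elimination the difference has an inverse of norm $K^{O(1)}$. This gives a family of matrices of each size from $n_0$ to $n_0+P$.

If $n\ge\kappa^2P$, then $s=\lfloor n/n_0\rfloor\ge\kappa$ and $n-sn_0<n_0\le sP$. Thus $n$ is a sum of $s$ available sizes, and direct sums give a family of size $n$. Subtract its first member from all members, divide by $K$, and apply Lemma \ref{lem:cayley}.
\end{proof}

\appsection{Proof of Theorem \ref{thm:main}}\label{app:main}
We use the following standard bound for codes. If $0<\eta<1$, $|\Sigma|\ge(e/\eta)^2$ and $n\ge4h/\eta$, then there is a map $\Sigma^h\to\Sigma^n$ under which distinct messages agree in fewer than $\eta n$ positions. Indeed, for a random map and $s=\lceil\eta n\rceil$, a given pair agrees in at least $s$ positions with probability at most
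\[
\big(en/(s|\Sigma|)\big)^s\le|\Sigma|^{-s/2}\le|\Sigma|^{-2h},
\]
and there are fewer than $|\Sigma|^{2h}$ pairs. We call such a map a \emph{code of length $n$}.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:step}}]
Put
\[
T=kp\le\epsilon^{-2},\qquad \eta=\epsilon^9/\kappa^2,\qquad J=\lceil4/\eta\rceil,\qquad M=Jq,\qquad \epsilon_1=\epsilon/100 .
\]
For large $g$ we have $|\Sigma|\ge(e/\eta)^2$, so the codes used below exist. Since $p$ is large, $\epsilon$ is smaller than any absolute constant we need.

Identify $\Sigma^{b^k}$ with the polynomials in $k$ variables that have coefficients in $\Sigma$ and degree less than $b$ in each variable. An input $(x,y)$ of the new comparator gives two polynomials, $f_1=(x,y)$ and $f_2=(x,0)$. Primes will refer to a second, different input $(x',y')$.

\medskip\noindent\textbf{Step 1: A reversible search.}
Identify $\F_p$ with $[p]$. The states of the search are the $q$ points $r\in[p]^k$. Let $\mcp=[p-b]^k$, so that $|\mcp|\ge(1-kb/p)q\ge q/2$. Let $c_s$ be the cycle $s\mapsto s+1\mapsto\dots\mapsto p\mapsto s$. Given polynomials $f\ne f'$, perform the following $T$ operations, for $(l,s)\in[k]\times[p]$ in lexicographic order:
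\begin{equation}\label{eq:search}
\text{if }\ f(r_1,\dots,r_{l-1},s,\cdot)=f'(r_1,\dots,r_{l-1},s,\cdot)\ \text{ as polynomials, replace $r_l$ by $c_s(r_l)$.}
\end{equation}
The test does not involve $r_l$, so each operation permutes the states.

We claim that a search starting at $i\in\mcp$ ends at a point $r^*(i)$ where $f$ and $f'$ differ. Suppose inductively that $f-f'$ is nonzero after its first $l-1$ variables are fixed at their final values. Call $s$ \emph{bad} if the test for $(l,s)$ succeeds. By the degree bound, at most $b-1$ values are bad. The coordinate $r_l$ starts at most at $p-b$, so it never reaches $p$. Thus a bad $s$ increases $r_l$ by one if $r_l\ge s$, and otherwise leaves it fixed. After a bad $s$ has been processed, either $r_l>s$, which remains true, or $r_l<s$, in which case $r_l$ never moves again. So the final value of $r_l$ is not bad, which proves the claim.

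\medskip\noindent\textbf{Step 2: Replacing the tests by variables.}
A \emph{probe} is a function from inputs to $\Sigma$. We introduce one scalar variable for each of the following probes, where $f$ ranges over $f_1,f_2$.
\begin{itemize}
\item For $\omega\in[M]$, the $\omega$th symbol of $f_1$ in a code of length $M$. Its variable is $t_\omega$.
\item For each $(l,s)$ and $(r_1,\dots,r_{l-1})$, each symbol of $f(r_1,\dots,r_{l-1},s,\cdot)\in\Sigma^{b^{k-l}}$ in a code of length $Jp^{k-l+1}$. These give the \emph{test variables}.
\item For $r\in[p]^k$, the value $f(r)$. Its variable is $z_{f,r}$.
\end{itemize}
An assignment $z$ of values in $\{0,\pm1\}$ is \emph{admissible} for two distinct inputs if each variable vanishes exactly when its probe agrees on them.

For each $f\in\{f_1,f_2\}$ and $\omega\in[M]$, apply Lemma \ref{lem:lin} with $L=q$, $U=1$, ports $\mcp$, accuracy $\epsilon_1$, $t=t_\omega$ and $Z_0=\diag(z_{f,r})_r$. For operation $(l,s)$, the entry of $Z_{l,s}$ at state $r$ is the corresponding test variable at code position $\omega$ modulo $Jp^{k-l+1}$. We take $W_{l,s}=I+(c_s-I)P_{l,s}$, with $c_s$ acting on coordinate $l$. Since $P_{l,s}$ depends only on the earlier coordinates, $W_{l,s}$ is a permutation matrix.

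Take the direct sum of these $2M$ systems. For admissible $z$, its response is within $\epsilon_1$ of a diagonal matrix with entries $\theta_{f,i}(\omega)\in\{0,\pm1\}$, where $i\in\mcp$. Put
\[
\xi_{f,i}=z_{f,r^*(i)}\in\{\pm1\}\ \text{ if } f\ne f',\qquad \xi_{f,i}=0\ \text{ if } f=f' .
\]
We claim that $\theta_{f,i}(\omega)=\xi_{f,i}$ for all but $(T+1)\eta M$ values of $\omega$. If $f=f'$, then $Z_0=0$ and this is clear. Otherwise, each of the $T$ tests met by the search \eqref{eq:search} from $i$ is answered wrongly for at most $\eta M$ values of $\omega$. Also, $t_\omega=0$ for at most $\eta M$ values. For every other $\omega$, the permutation $W$ sends $i$ to $r^*(i)$, as claimed.

\medskip\noindent\textbf{Step 3: Removing the idle indices.}
We apply Lemma \ref{lem:lift} with the pairs $(f,i)$ in the role of $[w]$. Since $f_1\ne f_1'$, we have $\xi_{f_1,i}=\pm1$, and we use only the tags $(f_1,i)$. Distribute the $4Tq$ interior indices of each summand evenly among these tags, at most $8T$ to each. Idle indices occur only in summands with $t_\omega=0$, so each tag has at most $16T\eta M$ of them.

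Take accuracy $\epsilon_1$, $\alpha=\epsilon^3$, $\rho=16T$, and $\mu=M_1:=\lfloor\epsilon^3M\rfloor$. Let $\Theta$ consist of the vectors in $\{0,\pm1\}^M$ that are constant outside at most $\alpha M$ entries. We have $16T\eta\le\alpha$, and the left side of Eq.\eqref{eq:entropy} is $O(\epsilon^3\log(1/\epsilon)M)$. So the lemma applies, with the same $Y$ for all admissible $z$. It gives a system $S(z)$ that is $\epsilon^{-O(1)}$-regular without idle indices, with response within $6\epsilon_1$ of $\diag(\xi_{f,i})\otimes I_{M_1}$.

We next count how often each variable occurs in the diagonal factors of Eq.\eqref{eq:factor}. The variable $t_\omega$ occurs $2(4T+1)q$ times, and $z_{f,r}$ occurs $M=Jq$ times. A test variable of operation $(l,s)$ occurs twice for each of $p^{k-l+1}$ states and $p^{l-1}$ values of $\omega$, which makes $2q$ times. All these counts are multiples of $q$. Therefore
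\begin{equation}\label{eq:gate}
S(z)=F\Big(\bigoplus_{\nu=1}^{n}z_\nu I_q\Big)F',\qquad n=(12T+4)M,\qquad \|F\|,\|F'\|\le\epsilon^{-O(1)},
\end{equation}
where $F,F'$ are fixed and $z_1,\dots,z_n$ lists the variables with repetitions. The bounds on the regularity of $S(z)$ and on $F,F'$ do not depend on $\kappa$, $K$ or $g$.

\medskip\noindent\textbf{Step 4: Substituting the given comparator.}
Let $A$ be the given comparator, with diagonal matrices $\Xi$. For an input $(x,y)$, let $x_\nu\in\Sigma$ be the value of the probe of $z_\nu$. Let $y_\nu$ be the $\nu$th symbol of $f_1$ in a code of length $n$. Form $\bigoplus_\nu A(x_\nu,y_\nu)$ and order its ports as $[w]\times[n]\times[q]$. Multiply its port rows on the left by $I_w\otimes F$ and its port columns on the right by $I_w\otimes F'$. Call the result $A^*(x,y)$.

Consider two distinct inputs. Each summand $A(x_\nu,y_\nu)-A(x_\nu',y_\nu')$ is either zero or $K$-regular without idle indices. In both cases its response is within $\epsilon^g$ of $\Xi(x_\nu,x_\nu')\otimes I_q$. By the choice of $y_\nu$, at most $\eta n$ summands are zero.

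For each $v\in[w]$, the values $z^{(v)}_\nu=\Xi(x_\nu,x_\nu')_{vv}$ form an admissible assignment. Repetitions of a variable receive the same value because $\Xi$ does not depend on the second input. By Lemma \ref{lem:schur}(a) and Eq.\eqref{eq:gate}, the response of $A^*(x,y)-A^*(x',y')$ is within $\epsilon^{g-O(1)}$ of $\bigoplus_vS(z^{(v)})$.

Now declare the interior indices of the $S(z^{(v)})$ to be interior. If $g$ is large enough, Lemma \ref{lem:schur}(c) and (b) show that the difference is $(K/\epsilon)^{O(1)}$-regular, with response within $7\epsilon_1$ of
\[
\diag\big(\xi^{(v)}_{f,i}\big)_{v,f,i}\otimes I_{M_1},
\]
where $\xi^{(v)}$ is computed from $z^{(v)}$. Its only idle indices are the interior indices of the zero summands.

\medskip\noindent\textbf{Step 5: Removing the idle indices again.}
Apply Lemma \ref{lem:lift} with $M_1$ in place of $M$ and the triples $(v,f,i)$ in the role of $[w]$. Use only the $w|\mcp|\ge wq/2$ tags $(v,f_1,i)$. Distribute the interior of each copy of $A$ evenly among them, at most $2\kappa$ indices to each. Distribute the other $8TqMw$ interior indices evenly as well. Each tag is then used $O(\kappa TM)$ times and has at most $2\kappa\eta n=O(\epsilon^7M/\kappa)$ idle indices.

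Take accuracy $7\epsilon_1$, $\alpha=\epsilon^3/\kappa$, $\rho=O(\kappa\epsilon^{-5})$ and $\mu=q$. Let $\Theta$ consist of the three constant vectors with values $0,\pm1$. Then $\alpha M_1\ge\epsilon^6M/(2\kappa)$, which exceeds both the number of idle indices per tag and $q\le\eta M$. The left side of Eq.\eqref{eq:entropy} is $O(\epsilon^3\log(1/\epsilon)M_1)$. So the lemma gives one matrix $Y$ that works for all pairs of distinct inputs.

The new comparator is $Y^\T A^*(x,y)Y$, with the ports belonging to $f_1$ deleted. Its differences are $(K\kappa/\epsilon)^{O(1)}$-regular without idle indices. Their responses are within $35\epsilon_1\le\epsilon$ of $\diag(\xi^{(v)}_{f_2,i})_{v,i}\otimes I_q$. This diagonal matrix depends only on $x$ and $x'$. It vanishes if $x=x'$ and has diagonal entries $\pm1$ otherwise. Finally, $w'=w|\mcp|\le wq$, and the interior has size $O(\kappa TMwq)=O(\kappa TJ)\,w'q$. All the implied exponents are independent of $g$, so a large $g$ gives the stated bounds.
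\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
We first construct a comparator over an arbitrary finite set $\Sigma$. Write its elements as binary strings of length $\ell=\lceil\log_2|\Sigma|\rceil$, and number the pairs $(x,y)$ from $1$ to $U=|\Sigma|^2$. Apply Lemma \ref{lem:lin} with $T=\ell$, $L=\ell+1$ and $\mcp=\{1\}$. Let $t$ be the difference of the numbers of the two inputs, and put
\[
Z_s=(x_s-x_s')I\quad(s\in[\ell]),\qquad Z_0=\diag(x_1-x_1',\dots,x_\ell-x_\ell',0).
\]
Let $W_s$ be the transposition $(s\ s{+}1)$ if $Z_s=0$, and the identity otherwise. Then $W$ sends $1$ to the first position where $x$ and $x'$ differ, or to $\ell+1$ if there is none. The system is linear in $t$ and the $Z_s$, so it has the form $A(x,y)-A(x',y')$. Tensoring with $I_q$ gives, for any $\epsilon\le1/2$, a comparator with parameters
\[
\big(1,\ 4\ell(\ell+1),\ (|\Sigma|/\epsilon)^{O(1)},\ \epsilon\big).
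\]

Fix $j$ with $j^2/(j+1)^2>1-\varepsilon$, and let $k\to\infty$. Put $b=2k^j$ and choose a prime $p\in[2kb,4kb]$. Define
\[
\Sigma_0=\F_p^{\,2g^j},\qquad \Sigma_i=\Sigma_{i-1}^{\,b^k/2},\qquad \epsilon_i=p^{-g^{j-i}}\qquad(i\le j),
\]
so that $\epsilon_{i-1}=\epsilon_i^g$. Start from the comparator above over $\Sigma_0$, with accuracy $\epsilon_0$. For large $k$ it has $\kappa\le p$, so $(\kappa/\epsilon_1)^g\le|\Sigma_0|$. Apply Proposition \ref{prop:step} successively with $\epsilon=\epsilon_1,\dots,\epsilon_j$. Throughout, $\kappa$ and $K$ are $p^{O_j(1)}$. The size condition holds after the first step too, because $|\Sigma_i|\ge2^{b^k/2}$ eventually exceeds every fixed power of $p$.

We obtain a comparator over $\Sigma_j$ with $w\le q^j$ and accuracy $1/p$. Lemma \ref{lem:finish}, applied to the systems $A(x,0)$, gives
\[
N\big(d,p^{-O_j(1)}\big)\ge|\Sigma_j|\qquad\text{for all even } d\ge d_k:=p^{O_j(1)}q^{j+1}.
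\]
Here
\[
\log d_k=\big((j+1)^2+o(1)\big)k\log k,\qquad \log\log|\Sigma_j|=\big(j^2+o(1)\big)k\log k .
\]
Given a large even $d$, take the largest $k$ with $d_k\le d$. Since $\log d_{k+1}/\log d_k\to1$, we get $\log|\Sigma_j|=d^{j^2/(j+1)^2+o(1)}$. Also $p\le8k^{j+1}=(\log d)^{O_j(1)}$. This proves the lower bound for $N$. Applying it in dimension $d/2$ and using Proposition \ref{prop:sheaf} gives the lower bound for the capacity, after increasing $a$. The upper bounds follow from the same proposition.
\end{proof}

\appsection{Proof of Theorem \ref{thm:const}}\label{app:const}
Fix an integer $k>2m$ and let $b\to\infty$. The inputs are now the $C=2^{b^k}$ binary strings with positions indexed by $[b]^k$ in lexicographic order.

\medskip\noindent\textbf{Step 1: Programs on uninitialized registers.}
Consider a state space that is a product of \emph{registers}, each a vector space over $\F_2$. A \emph{move} adds to one register a function of the other registers and of at most one of the two inputs $x,x'$. A sequence of moves \emph{adds} a vector $\tau=\tau(x,x')$ to a register if, on every state, its net effect is to translate that register by $\tau$.

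Suppose that $\tau_1,\dots,\tau_l$ can be added to distinct registers with at most $n$ moves each. Let $\Phi$ be a multilinear map depending on at most one input. Then $\Phi(\tau_1,\dots,\tau_l)$ can be added to a further register with at most $2^l(2ln+1)$ moves. To see this, do the following for each $\beta\in\{0,1\}^l$. Add those $\tau_i$ with $\beta_i=1$, add $\Phi$ of the current contents to the further register, and add the same $\tau_i$ again. If the initial contents are $r_1,\dots,r_l$, the total amount added is
\[
\sum_{\beta\in\{0,1\}^l}\Phi(r_1+\beta_1\tau_1,\dots,r_l+\beta_l\tau_l)=\Phi(\tau_1,\dots,\tau_l),
\]
by multilinearity over $\F_2$.

\medskip\noindent\textbf{Step 2: Finding the first difference.}
Let $h$ assign independent uniformly random standard basis vectors of $\F_2^{4kb}$ to all binary strings of length at most $b^k$. The positions beginning with a word $\sigma\in[b]^l$ form an interval. Let $\phi_\sigma(x)\in\F_2^{8kb}$ be the concatenation of the values of $h$ on two prefixes of $x$: the prefix that precedes this interval, and the prefix that ends with it. Unless $h$ takes the same value on two different corresponding prefixes, $\langle\phi_\sigma(x),\phi_\sigma(x')\rangle=1$ exactly when the first difference between $x$ and $x'$ lies in the interval.

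Define $\tau_1,\dots,\tau_k\in\F_2^b$ recursively by
\[
\Phi_{l,s}^{x}=\sum_{\sigma\in[b]^{l-1}}\tau_{1,\sigma_1}\cdots\tau_{l-1,\sigma_{l-1}}\,\phi_{\sigma s}(x),\qquad \tau_{l,s}=\big\langle\Phi_{l,s}^{x},\Phi_{l,s}^{x'}\big\rangle\qquad(s\in[b]),
\]
where $\Phi_{l,s}^{x'}$ is defined in the same way with $\phi_{\sigma s}(x')$. Put
\[
\chi(x,x')=\sum_{\sigma\in[b]^k}\tau_{1,\sigma_1}\cdots\tau_{k,\sigma_k}\,x_\sigma .
\]
Let $x\ne x'$ first differ at position $\sigma^*$. The intervals of the words $\sigma^*_1\cdots\sigma^*_{l-1}s$ involve at most $kb$ pairs of different prefixes. With probability at least $3/4$, $h$ distinguishes all these pairs. In that event, induction gives $\tau_l=e_{\sigma^*_l}$ for every $l$, so $\chi(x,x')=x_{\sigma^*}$ and $\chi(x',x)=x'_{\sigma^*}$. Hence
\begin{equation}\label{eq:bias}
\Big|\,\mathbb E\big[(-1)^{\chi(x,x')}-(-1)^{\chi(x',x)}\big]\Big|\ge2\cdot\tfrac34-2\cdot\tfrac14=1 .
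\end{equation}

Each of $(\Phi^x_{l,s})_s$, $(\Phi^{x'}_{l,s})_s$, $\tau_l$ and $\chi$ is obtained from earlier vectors by a multilinear map depending on at most one input. Give each its own register. By Step 1, some sequence $\Pi(x,x')$ of $O_k(1)$ moves adds $\chi(x,x')$ to the last register, which holds one bit. The number of states is $L=2^{O_k(b^2)}$.

In the Walsh--Hadamard basis of its target register, the permutation matrix of a move is diagonal with entries $\pm1$. Thus
\[
\Pi(x,x')=O_TD_T\cdots O_1D_1,\qquad T=O_k(1),
\]
where the $O_j$ are orthogonal matrices independent of the inputs. Each $D_j$ is diagonal, and either all its entries have the form $(-1)^{\psi_{j,r}(x)}$ or all have the form $(-1)^{\psi_{j,r}(x')}$, for functions $\psi_{j,r}$ with values in $\{0,1\}$. Call $j$ of the \emph{first} or \emph{second} kind accordingly.

\medskip\noindent\textbf{Step 3: Writing the program as a difference.}
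Choose a constant $\alpha\in(0,1/100]$ with $\alpha\log(8T/\alpha)\le c/20000$, where $c$ is from Lemma \ref{lem:lift}. Put $U=\lceil16T/\alpha\rceil$. A \emph{seed} consists of $h$ together with independent uniform choices of $\pi(x)\in\{0,1\}$ and $\iota(x)\in[U]$ for every input $x$. The bit $\pi(x)$ decides which argument of $\Pi$ the input supplies.

Apply Lemma \ref{lem:lin} with accuracy $1/100$ and $W_j=O_j(2P_j-I)$. The ports are the $L/2$ states whose last bit is $0$. Put
\[
t=\iota(x)-\iota(x'),\qquad Z_0=(\pi(x)-\pi(x'))\diag\big((-1)^{\text{last bit of }r}\big)_r .
\]
For $j$ of the first kind, let the entries of $Z_j$ be $\pi(x)\psi_{j,r}(x)-\pi(x')\psi_{j,r}(x')$. For $j$ of the second kind, use the same formula with $1-\pi$ in place of $\pi$. By linearity, the resulting system has the form $A(x)-A(x')$.

If $(\pi(x),\pi(x'))=(1,0)$, then $W=\Pi(x,x')$. If it equals $(0,1)$, then $W=\Pi(x',x)$. Otherwise $Z_0=0$. So the response is within $1/100$ of $\theta I$, where in these three cases
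\[
\theta=(-1)^{\chi(x,x')},\qquad \theta=-(-1)^{\chi(x',x)},\qquad \theta=0,
\]
except that $\theta=0$ whenever $t=0$. By Eq.\eqref{eq:bias}, $|\mathbb E\theta|\ge(1-1/U)/4>0.24$.

\medskip\noindent\textbf{Step 4: Conclusion.}
Take the direct sum over $M$ independent seeds, where $M$ is a sufficiently large multiple of $b^k$, the multiple depending only on $k$. By Hoeffding's inequality and a union bound over the fewer than $C^2$ pairs, we can fix the seeds so that two things hold for every $x\ne x'$. The mean of $\theta$ over the seeds has modulus at least $1/5$, and $t=0$ for at most $2M/U$ seeds.

Apply Lemma \ref{lem:lift} with $w=L/2$, $\rho=8T$, $\mu=1$ and accuracy $1/100$. Let $\Theta$ consist of the vectors of values of $\theta$, one vector for each pair of distinct inputs. Distribute the $4TL$ interior indices of each summand evenly among the tags. Each tag then has at most $16TM/U\le\alpha M$ idle indices, and Eq.\eqref{eq:entropy} holds by the choices of $\alpha$ and $M$.

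We obtain $C$ systems whose differences are $O_k(1)$-regular without idle indices, with responses within $1/20$ of $\bar\theta I$, where $|\bar\theta|\ge1/5$. Lemma \ref{lem:finish}, with $P=L/2$ and $\kappa=8TM$, gives $\delta_k>0$ such that
\[
N(d,\delta_k)\ge2^{b^k}\qquad\text{for all even } d\ge\exp(O_k(b^2)).
\]
Take $b$ to be the integer part of a small constant times $\sqrt{\log d}$. Then $\log N(d,\delta_k)\ge c_k(\log d)^{k/2}$ for some $c_k>0$ and all large even $d$. Since $k>2m$, this bound and Proposition \ref{prop:sheaf} prove the theorem with $\gamma_m=\delta_k^2/8$.\qed

\end{document}
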